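# Private Heterogeneous Federated Learning with Silos Left Out: Error-Optimal Training of All Leave-$k$-Out Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation of $N$ silos often needs the models that it would obtain if a few silos were absent. Gao, Lowy, Zhou and Wright (2024) determined the optimal excess risk for *one* model under inter-silo record-level differential privacy (ISRL-DP) with heterogeneous data. We ask what it costs to train *all* leave-$k$-silos-out models from the same privacy budget, and we determine the minimax rate, up to logarithms, for every fixed $k$.

For convex losses, even $k=1$ can erase the entire $\sqrt N$ gain from collaboration. For regularized losses there is a sharp threshold: if the gradient has $s$ bounded derivatives, then all the models can be trained at the single-model rate **if and only if $k\le 2s$**. For regularized analytic losses, including logistic regression, $k$ can grow like $\sqrt N$. Our algorithm couples the privacy noise of many runs of gradient descent through the lattice of omitted sets. Our lower bounds hold for arbitrary interactive protocols.

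## 1 Introduction

In cross-silo federated learning (FL), institutions such as hospitals train a model without pooling their records. ISRL-DP protects each record from the server and from the other silos (Lowy and Razaviyayn, 2023). Gao et al. (2024) showed that, for convex losses, heterogeneous silos can attain the same optimal ISRL-DP excess risk as identically distributed ones.

With heterogeneous silos, however, the best model depends on who takes part. Validation across sites requires a model trained without each site. Contribution scores compare models with and without a few members. Members may also withdraw after the privacy budget has been spent. All of these tasks call for leave-$k$-silos-out models. There are about $N^k$ such models, and each record is used in almost all of them.

**Problem Setup.** Silo $i\in[N]$ holds $n$ records drawn from an arbitrary distribution $\mathcal D_i$, and all records are independent. For a loss $f$ on $\mathcal W\subseteq\mathbb R^d$ and a set $S\subset[N]$, let
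$$F_i(w)=\mathbb E_{x\sim\mathcal D_i}f(w,x),\qquad F_{-S}(w)=\frac1{N-|S|}\sum_{i\notin S}F_i(w).$$
A single $(\varepsilon,\delta)$-ISRL-DP protocol must determine a model $w(S)$ for every $|S|\le k$. Its *leave-$k$-out risk* is
$$\max_{|S|\le k}\ \Big(\mathbb E F_{-S}(w(S))-\min_{\mathcal W}F_{-S}\Big).$$
Write
$$\rho=\frac{\sqrt d}{\varepsilon n\sqrt N}.$$
For $k=0$, the optimal risk is $\widetilde\Theta(1/\sqrt{Nn}+\rho)$ for convex losses and $\widetilde\Theta(1/(Nn)+\rho^2)$ for regularized losses. We call $k$ omissions *free* if the corresponding rate remains attainable for all problem sizes. With identically distributed silos they are always free, since $F_{-S}$ does not depend on $S$.

**Contributions.** Existing results give two strategies. One can *reuse* the model for $S=\emptyset$, which leaves a bias that does not decrease with $n$. Or one can *retrain* for every $S$ and apply composition, which replaces $\rho$ by $\rho N^{k/2}$.

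> **Question 1.** For general convex losses, can any protocol beat both reuse and retraining?

**Contribution 1.** No, even for smooth losses. The minimax risk is
$$\widetilde\Theta\Big(\frac1{\sqrt{Nn}}+\rho+\min\Big\{\frac1N,\ \rho N^{k/2}\Big\}\Big);$$
see Theorem 3.2.

> **Question 2.** For regularized losses, how many omissions are free?

**Contribution 2.** Exactly $2s$, if the gradient has $s$ bounded derivatives. The minimax risk is
$$\widetilde\Theta\Big(\frac1{Nn}+\rho^2+\frac{\min\{1,\rho^2N^k\}}{N^{2s}}\Big);\tag{1}$$
see Theorems 2.1, 2.2 and 3.1. Thus a Lipschitz gradient allows two free omissions, and a Lipschitz Hessian allows four. For $s=1$ we also find the optimal dependence on the condition number.

> **Question 3.** Can the number of free omissions grow with the federation?

**Contribution 3.** Yes. For regularized analytic losses, $\Omega(\sqrt N)$ omissions are free (Theorem 2.2). The transcript has polynomial size, although it determines $2^{\Omega(\sqrt N)}$ models.

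*Table 1. Leave-$k$-out risk divided by the optimal single-model risk. We omit logarithms and take $k$ fixed, $d=\Theta(n)$, $\varepsilon=\Theta(1)$ and $n\ge N^{k+1}$.*

| Losses | Better of reuse and retraining | Optimal (this paper) |
|---|---|---|
| Convex | $N^{k/2}$ | $N^{k/2}$ |
| Regularized, condition number $\beta\le N$ | $N^k$ | $1+\beta^2N^{k-2}$ |
| Regularized, gradient with $s$ bounded derivatives | $N^k$ | $1+N^{k-2s}$ |
| Regularized, analytic | $N^k$ | $1$ |

**Our Algorithms and Techniques.** We run gradient descent for many omitted sets at once and regard the iterate as a function of $S$. Silos privatize the *mixed differences* of their gradients with respect to $S$. There are about $N^l$ differences of order $l$, and we show that each has size $O(N^{-\min\{l,s\}})$. Their total squared size is bounded precisely when $l\le2s$.

The main difficulty is to preserve these bounds along a noisy trajectory, because the noise of one round enters the sensitivity of the next. We use a norm on set functions that controls all orders together and behaves well under composition with smooth maps. For the lower bounds, we hide an independent estimation problem near each leave-$k$-out minimizer. Appendix A credits the earlier ideas that we use.

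### 1.1 Preliminaries

**Differential Privacy.** A protocol has finitely many rounds, and every silo is available in each round. A silo's message depends on its own data, its own independent randomness, and the preceding transcript. The transcript contains all messages and the server's randomness. The protocol is *$(\varepsilon,\delta)$-ISRL-DP* if its transcripts $\mathcal T,\mathcal T'$ on any two inputs differing in one record satisfy
$$\mathbb P(\mathcal T\in E)\le e^\varepsilon\,\mathbb P(\mathcal T'\in E)+\delta\quad\text{for all events }E.$$
The models are functions of the transcript.

**Notation and Assumptions.** Throughout, $k\ge1$, $N\ge\max\{4,2k\}$, $\varepsilon\le1$, $0<\delta\le1/(512Nn^2)$ and $\rho\le1$. Derivatives are measured in operator norm. The notation $\widetilde O$ hides polylogarithmic factors in $N,n,d,\beta,1/\delta$.

In the *convex setting*, which is that of Gao et al., $\mathcal W$ is closed and convex with diameter at most $D$, and $f(\cdot,x)$ is convex and $L$-Lipschitz.

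In the *regularized setting*, $\mathcal W=\mathbb R^d$ and $f(w,x)=\ell(w,x)+\frac\mu2\|w\|^2$, where $\ell(\cdot,x)$ is convex and $L$-Lipschitz. We rescale so that $L=\mu=1$; risks are then in units of $L^2/\mu$. For $\beta\ge1$ we consider two kinds of classes, with bounds holding for every $x$:

- $\mathcal C_s(\beta)$, for an integer $s\ge1$: the maps $D^j\nabla\ell(\cdot,x)$ are $\beta$-Lipschitz for $0\le j<s$.
- $\mathcal C_{\rm an}(\beta)$: $\|D^j\nabla\ell(\cdot,x)\|\le j!\,\beta^j$ for all $j\ge1$.

The condition number is at most $1+\beta$. Logistic regression with features in the unit ball and ridge parameter $\mu\le1$ rescales to a member of $\mathcal C_{\rm an}(1/\mu)$. This follows from Cauchy's estimates, since the sigmoid is bounded by 1 on the strip $|\operatorname{Im}z|\le\pi/2$.

For a set function $a$, define its mixed differences by
$$\Delta_Ta=\sum_{U\subseteq T}(-1)^{|T\setminus U|}a(U),\qquad\text{so that}\qquad a(S)=\sum_{T\subseteq S}\Delta_Ta.$$

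## 2 Coupled ISRL-DP Gradient Descent for Regularized Losses

Algorithm 1 trains the models with $|S|\le m$ and extrapolates to larger sets. We choose the order $m$ to exclude differences that the noise would overwhelm.

---

**Algorithm 1: Coupled ISRL-DP Gradient Descent**

**Require:** an order $m\le k$ and positive scales $\lambda_0=1,\lambda_1,\dots,\lambda_m$.

1. Set $\eta=1/(2+2\beta)$, $R=2\lceil\ln(Nn)/\eta\rceil$ and $\sigma^2=64R\ln(1/\delta)/(\varepsilon n)^2$. Set $w_0(S)=0$ for $|S|\le m$.
2. For $t=0,\dots,R-1$:
   - The server broadcasts $(w_t(S))_{|S|\le m}$.
   - For each of its records $x$, silo $i$ stacks the blocks $\lambda_{|T|}^{-1}\Delta_T[\nabla\ell(w_t(\cdot),x)]$, $|T|\le m$, and clips the stacked vector to norm 2.
   - Silo $i$ sends the average of these vectors plus $\mathcal N(0,\sigma^2I)$. Call the blocks of this message $y_{i,T}$.
   - For $|S|\le m$, the server sets
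$$w_{t+1}(S)=(1-\eta)w_t(S)-\frac{\eta}{N-|S|}\sum_{i\notin S}\sum_{T\subseteq S}\lambda_{|T|}\,y_{i,T}.$$
3. Let $\bar w=\frac2R\sum_{t=R/2}^{R-1}w_t$. For any $|S|\le k$, **return** the projection of $\sum_{T\subseteq S,\,|T|\le m}\Delta_T\bar w$ onto the unit ball.

---

**Theorem 2.1 (Upper Bound for Smooth Losses).** *Fix $k$, let $\ell\in\mathcal C_1(\beta)$, and put $B=\min\{\beta,N\}$. With suitable parameters, Algorithm 1 is $(\varepsilon,\delta)$-ISRL-DP and has leave-$k$-out risk*
$$\widetilde O\Big(\frac1{Nn}+\rho^2+\frac{\min\{1,B^2\rho^2N^k\}}{N^2}\Big).$$
*The hidden constant depends only on $k$.*

**Theorem 2.2 (Upper Bound under Higher Smoothness).** *Fix $\beta$. With suitable parameters, Algorithm 1 is $(\varepsilon,\delta)$-ISRL-DP and has the following leave-$k$-out risk.*

*(a) For fixed $k$, fixed $s\ge2$ and $\ell\in\mathcal C_s(\beta)$, it is*
$$\widetilde O\Big(\frac1{Nn}+\rho^2+\frac{\min\{1,\rho^2N^k\}}{N^{2s}}\Big).$$

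*(b) For $\ell\in\mathcal C_{\rm an}(\beta)$ and $k\le c\sqrt N$, it is $\widetilde O(1/(Nn)+\rho^2)$. Here $c>0$ and the hidden constant depend only on $\beta$.*

**Remark 2.3 (Agreement with retraining).** Our parameter choices give $m=k$ once $\beta\rho N^{k/2}$ is below an inverse polylogarithm. With probability at least $1-\delta$, nothing is clipped. All outputs then coincide with those of the unclipped algorithm, in which $w(S)$ is the result of noisy gradient descent on the silos outside $S$, with data-independent noise. That model does not depend on the data of $S$, as cross-validation and withdrawal require. When $m<k$, we claim only accuracy for the extrapolated models.

**Remark 2.4 (Communication and gradient complexity).** The algorithm uses $O(\beta\log(Nn))$ rounds. Our choices always satisfy $N^m\le\rho^{-2}\le Nn^2$. In each round, a silo sends at most $2N^m$ vectors and computes at most $2nN^m$ gradients. No higher derivatives are computed.

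**Sketch of the Proof of Theorem 2.2.** Clipping makes each round a Gaussian mechanism, which gives privacy. For accuracy, we give differences of order $l$ the weight $\binom P{\min\{l,s\}}$, where $P$ is a small multiple of $N$. We then linearize the update around $w_t(\emptyset)$.

The linear part contracts the weighted norm. The nonlinear part is quadratically small, omitting silos contributes $O(P/N)$, and the noise contributes $\widetilde O(\rho N^{m/2})$. Hence $w_t-w_t(\emptyset)$ stays in a small ball. This keeps clipping inactive and also bounds the extrapolation error. Appendices B and C contain the full proofs.

## 3 Matching Lower Bounds and General Convex Losses

In this section, assume $d\ge Ck^2\log N$ for a sufficiently large absolute constant $C$.

**Theorem 3.1 (Lower Bound for Regularized Losses).** *Fix $k$ and $s$. Let $B=\min\{\beta,N\}$ if $s=1$, and $B=1$ otherwise. Every $(\varepsilon,\delta)$-ISRL-DP protocol has worst-case leave-$k$-out risk over $\mathcal C_s(\beta)$ at least*
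$$\Omega\Big(\frac1{Nn}+\rho^2+\frac{\min\{1,B^2\rho^2N^k\}}{N^{2s}}\Big).$$
*The first two terms are also a lower bound over $\mathcal C_{\rm an}(\beta)$.*

This establishes (1). It also shows that, up to logarithms, one omission is free for smooth losses exactly when $\beta\lesssim\sqrt N$, and two are free exactly when $\beta\lesssim1$.

**Theorem 3.2 (Optimal Risk for Convex Losses).** *For fixed $k$, the minimax leave-$k$-out risk in the convex setting is*
$$\widetilde\Theta\left(LD\Big(\frac1{\sqrt{Nn}}+\rho+\min\Big\{\frac1N,\ \rho N^{k/2}\Big\}\Big)\right).$$
*The lower bound holds for $O(L/D)$-smooth losses on a Euclidean ball.*

**Remark 3.3 (Source of the threshold).** In our hard instances, the silo objectives differ only by linear terms. These place the $\binom Nk$ minimizers at mutual distance about $1/N$. Near each minimizer, the class $\mathcal C_s$ permits an independent gradient perturbation of size $N^{-s}$. Estimating all these perturbations privately incurs relative error $\min\{1,\rho N^{k/2}\}$. The proofs are in Appendix D.

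## 4 Concluding Remarks and Open Questions

Heterogeneity does not change the optimal ISRL-DP rate for one model, but it can change the rate for the family of leave-$k$-out models. For regularized losses, smoothness determines exactly when this happens.

Three questions remain.

1. Can $k$ be much larger than $\sqrt N$ for analytic losses?
2. What is the optimal dependence on $\beta$ when $s\ge2$?
3. Our hard records have about $dN^k$ bits. Can Theorem 3.2 be improved for generalized linear models?

## Appendix A: Further Discussion of Related Work

**Many private models.** Lowy and Razaviyayn (2023) and Gao et al. (2024) treat a single objective. Ullman (2015) solves exponentially many convex problems with a trusted curator and a finite data universe. His sample complexity is quadratic in the inverse error, so it does not preserve the single-model privacy rate. We know of no earlier minimax bounds for the leave-$k$-silos-out problem.

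**Leaving data out.** Giordano et al. (2019) approximate reweighted estimators by higher-order expansions in the weights, without privacy. Sekhari et al. (2021) use a Newton correction for unlearning. We share with these works the view of a model as a smooth function of the data weights. Privatizing a full Hessian with the Gaussian mechanism, however, costs an extra factor $\sqrt d$, and an expansion of fixed order leaves a bias that does not vanish as $n$ grows.

**Tools.** Barak et al. (2007) add noise to low-order coefficients in order to release marginals. Murata and Suzuki (2023), among others, exploit the low sensitivity of gradient differences between successive iterations. Our norm is a form of the classical method of majorants. Our stability step follows Hardt et al. (2016), together with the observation of Gao et al. that stability needs only independent records.

Lemma D.1 combines the fingerprinting identity (Bun et al., 2017), the decomposition of information across silos (Cai et al., 2024), and padding with uninformative records (Bassily et al., 2014). Perturbations with disjoint supports are standard in minimax theory, and Feldman (2016) uses them for convex losses.

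## Appendix B: Basic Facts and Proof of Theorem 2.1

**Privacy.** Given the preceding transcript, replacing one record changes the mean of one message by at most $4/n$. By the Gaussian mechanism and adaptive composition, the transcript is $\gamma$-zero-concentrated DP with
$$\gamma=\frac{8R}{n^2\sigma^2}=\frac{\varepsilon^2}{8\ln(1/\delta)}.$$
This implies $(\gamma+2\sqrt{\gamma\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016), and hence $(\varepsilon,\delta)$-ISRL-DP. The argument applies to every choice of $m$ and of the scales.

**Notation.** Let $g_i(w)$ be the average of $\nabla\ell(w,x)$ over silo $i$. Let $\widehat F_{-S}$ be the empirical version of $F_{-S}$, and let $\hat w_S$ and $w_S^*$ be their respective minimizers. Both lie in the unit ball.

Outside that ball, $F_{-S}$ increases radially, so the final projection cannot increase it. Inside the ball, excess risk is at most 3. The map $w\mapsto w-\eta\nabla\widehat F_{-S}(w)$ is a $(1-\eta)$-contraction.

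For set functions $a_1,\dots,a_N$, put
$$(\mathsf Aa)(S)=\frac1{N-|S|}\sum_{i\notin S}a_i(S).$$
Without clipping, the update for $|S|\le m$ is
$$w_{t+1}=(1-\eta)w_t-\eta\,\mathsf Ag(w_t)-\eta\,\mathsf A\xi_t,\tag{2}$$
where the differences $\Delta_T\xi_{t,i}\sim\mathcal N(0,\sigma^2\lambda_{|T|}^2I)$ are independent. Set
$$z_0=\ln(R/\delta^2),\qquad\Gamma=\sqrt d+\sqrt{2z_0},\qquad\nu=2\sigma\Gamma/\sqrt N.$$
Then $1/(Nn^2)\le\rho^2\le\eta\nu^2=\widetilde O(\rho^2)$.

**Lemma B.1.** *In the unclipped algorithm, fix $|S|\le m$ and let $V=\mathbb E\|(\mathsf A\xi_t)(S)\|^2$. Then*
$$\mathbb EF_{-S}(\bar w(S))-F_{-S}(w_S^*)\le\frac5{Nn}+2\eta V.$$

*Proof.* Let $e_t=\mathbb E\|w_t(S)-\hat w_S\|^2$, and let $G_t$ be the expected empirical suboptimality of $w_t(S)$. Smoothness gives $\mathbb E\|\nabla\widehat F_{-S}(w_t(S))\|^2\le G_t/\eta$. Together with strong convexity, this yields
$$e_{t+1}\le(1-\eta)e_t-\eta G_t+\eta^2V.$$
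Hence $e_{R/2}\le1/(Nn)+\eta V$. Summing over the second half of the rounds, and using $\eta R/2\ge1$, bounds the expected empirical suboptimality of $\bar w(S)$ by $1/(Nn)+2\eta V$.

With the noise fixed, replacing one record changes the empirical gradient by at most $4/(Nn)$. By contraction, it moves every iterate by at most $4/(Nn)$. Exchanging each record with an independent copy from its own silo gives $\mathbb E(F_{-S}-\widehat F_{-S})(\bar w(S))\le4/(Nn)$. Finally, $\mathbb E\widehat F_{-S}(\hat w_S)\le F_{-S}(w_S^*)$. ∎

**Proof of Theorem 2.1.** For $l\ge1$, set $\lambda_l=\lambda:=5k2^kBN^{k/2-1}$. Take $m=k$ if $\lambda^2\eta\nu^2\le c/N^2$, where $c=c(k)\le1$ is small, and take $m=0$ otherwise. It suffices to bound the risk by a constant times
$$\frac1{Nn}+\eta\nu^2+\min\{N^{-2},\lambda^2\eta\nu^2\}.\tag{3}$$

*Case $m=0$.* Nothing is clipped. Write $F=F_{-\emptyset}$ and $b=2k/N$. The function $F_{-S}-F$ is $b$-Lipschitz, so $\|w_S^*-w_\emptyset^*\|\le b$. By strong convexity,
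$$\begin{aligned}F_{-S}(w)-F_{-S}(w_S^*)&\le F(w)-F(w_\emptyset^*)+b\big(\|w-w_\emptyset^*\|+b\big)\\&\le2\big(F(w)-F(w_\emptyset^*)\big)+\tfrac32b^2.\end{aligned}$$
Lemma B.1, applied to $S=\emptyset$, now gives (3).

*Case $m=k$.* Here $V\le2d\sigma^2(1+2^k\lambda^2)/N$, so Lemma B.1 gives (3) for the unclipped algorithm. We show that, with probability at least $1-\delta$, its iterates satisfy
$$\|\Delta_T[\nabla\ell(w_t(\cdot),x)]\|\le\lambda N^{-k/2}\quad\text{for all }t,\ x\text{ and }T\ne\emptyset.\tag{4}$$
There are at most $N^k$ nonempty sets $T$. Under (4), every stacked vector therefore has squared norm at most 2, and the two algorithms agree. The exceptional event adds at most $3\delta$ to the risk.

If $\beta\ge N$, then (4) holds because its left side is at most $2^k$. Otherwise, fix $S\ne\emptyset$ and let $u_t=w_t(S)-w_t(\emptyset)$. By (2), $u_{t+1}=v_t+Z_t$, where $v_t$ is determined by the past and
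$$\|v_t\|\le(1-\eta)\|u_t\|+\eta b.$$
The vector $Z_t\sim\mathcal N(0,\tau^2I)$ is independent of the past. Since $\lambda^2\ge1/N$,
$$\tau^2\le\eta^2\sigma^2\Big(\frac{2k}{N^2}+\frac{2^{k+1}\lambda^2}N\Big)\lesssim\frac{\eta^2\sigma^2\lambda^2}N.$$

Let $\alpha=\eta/(4\tau^2)$ and $\psi_t=\ln\mathbb E\exp(\alpha\|u_t\|^2)$. For a fixed vector $v$,
$$\mathbb Ee^{\alpha\|v+Z_t\|^2}=(1-\eta/2)^{-d/2}\exp\Big(\frac{\alpha\|v\|^2}{1-\eta/2}\Big).$$
Also, $\|v_t\|^2\le(1-\eta)\|u_t\|^2+\eta b^2$. Jensen's inequality gives
$$\psi_{t+1}\le(1-\eta/2)\psi_t+d\eta/2+2\alpha\eta b^2,$$
so $\psi_t\le d+4\alpha b^2$. By Markov's inequality, except with probability $e^{-z_0}$,
$$\|u_t\|^2\le4b^2+\frac{4\tau^2\Gamma^2}\eta\le\frac{16k^2}{N^2}+O(\lambda^2\eta\nu^2)\le\frac{25k^2}{N^2},$$
provided $c$ is small enough.

The case assumption implies $N^k\le\rho^{-2}\le1/\delta$. A union bound over $S$ and $t$ thus leaves failure probability at most $\delta$. For $T\neq\emptyset$, the operator $\Delta_T$ annihilates constants, so the left side of (4) is at most $2^k\beta\cdot5k/N=\lambda N^{-k/2}$. ∎

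## Appendix C: Proof of Theorem 2.2

### C.1 A Norm on Set Functions

We treat both parts together, writing $s=\infty$ for the analytic class. Let $P$ be an integer with $2k\le P\le(N-1)/2$. For a function $a$ on sets of size at most $k$, define
$$\omega_l=\binom P{\min\{l,s\}},\qquad\|a\|_\omega=\sum_{l=0}^k\omega_l\max_{|T|=l}\|\Delta_Ta\|.$$
For a family indexed by silos or records, each maximum also ranges over the index. Let $\Pi_j$ set all differences of order greater than $j$ to zero. We will use
$$l\omega_l\le P\omega_{l-1},\qquad\|(a-\Pi_ja)(S)\|\le\|a\|_\omega\max_{j<l\le k}\frac{\binom kl}{\omega_l}.\tag{5}$$

**Lemma C.1.** *Put $C_1=1$ if $s=\infty$, and $C_1=(k+1)3^k$ otherwise.*

*(a) If $Q$ is a $j$-linear map of norm at most 1, or a family of such maps, then*
$$\|Q(a_1,\dots,a_j)\|_\omega\le C_1^{j-1}\prod_i\|a_i\|_\omega.$$

*(b) The function $\pi(S)=N/(N-|S|)$ satisfies $\|\pi\|_\omega\le2$. For a family $a=(a_i)_{i\in[N]}$ with mean $\bar a$,*
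$$\|\mathsf Aa-\bar a\|_\omega\le8C_1(P/N)\|a\|_\omega.$$

*(c) There is a constant $C_2$, independent of $N$, $P$ and $d$, with the following property. If $v\in\mathbb R^d$, $u(\emptyset)=0$ and $\|u\|_\omega\le1/(2\beta)$, then*
$$\big\|\big(\nabla\ell(v+u,x)-\nabla\ell(v,x)-\nabla^2\ell(v,x)u\big)_x\big\|_\omega\le C_2\|u\|_\omega^2.$$
*For $s=\infty$ one can take $C_2=2\beta^2$.*

*Proof.* (a) Expanding each argument gives
$$\Delta_TQ(a_1,\dots,a_j)=\sum_{T_1\cup\dots\cup T_j=T}Q(\Delta_{T_1}a_1,\dots,\Delta_{T_j}a_j).$$
Replace each $a_i$ by the scalar function whose order-$l$ differences all equal $\max_{|T|=l}\|\Delta_Ta_i\|$. This preserves the norm of $a_i$, and the product of these scalar functions majorizes the display. By induction, it suffices to bound a product of two such functions.

If $s=\infty$, the norm of such a function is the sum of its differences over $T\subseteq[P]$ with $|T|\le k$. The product formula shows that this sum is submultiplicative.

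If $s<\infty$, then $\omega_{|T_1\cup T_2|}\le\omega_{|T_1|}\omega_{|T_2|}$. Indeed, when $\max\{p,q\}\le l\le p+q$, every $l$-subset of $[P]$ is the union of a $p$-subset and a $q$-subset. There are $k+1$ orders, and at most $3^k$ terms for each $T$.

(b) Induction on the order gives $\Delta_T\pi=1/\binom{N-1}{|T|}$. Since $\omega_l\le\binom Pl$, we obtain $\|\pi\|_\omega\le\sum_l(P/(N-1))^l\le2$.

Put $b_i=\bar a-a_i$ and $h(S)=\sum_{i\in S}b_i(S)$. Then $\mathsf Aa-\bar a=\pi h/N$, and
$$\Delta_Th=\sum_{i\in T}\big(\Delta_Tb_i+\Delta_{T\setminus\{i\}}b_i\big).$$
By (5) and $k\le P$, we have $\|h\|_\omega\le2P\|(b_i)_i\|_\omega\le4P\|a\|_\omega$. Now apply (a).

(c) If $s=\infty$, then $\|u(S)\|\le\|u\|_\omega\le1/(2\beta)$, so the Taylor series at $v$ converges to the gradient at every $S$. By (a), its terms of degree at least 2 have total norm at most $\sum_{j\ge2}(\beta\|u\|_\omega)^j\le2\beta^2\|u\|_\omega^2$.

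If $s<\infty$, part (a) bounds the Taylor terms of degrees $2,\dots,s-1$ by $O(\|u\|_\omega^2)$. For $l\ge1$ we have $P\le\omega_l\le P^s$. Thus $\|u(S)\|\le2^k\|u\|_\omega/P$, and the Taylor remainder is pointwise at most $\beta(2^k\|u\|_\omega/P)^s$. Its norm is at most $(k+1)2^kP^s$ times this quantity, which is $O(\|u\|_\omega^s)$. Since $s\ge2$, the claim follows. ∎

### C.2 Parameters and Analysis

Set
$$r=\min\Big\{\frac1{2\beta},\frac1{3C_2}\Big\},\qquad c_1=\frac r{48C_1},\qquad P=\lfloor c_1N\rfloor,\qquad\lambda_l=\frac{N^{l/2}}{\omega_l}.$$
In part (a), if $P<2k$, then $N$ is bounded by a constant and Theorem 2.1 already gives the result. In part (b), take $c=c_1/4$, so that $k\le P/(2\sqrt N)$. We may therefore apply Lemma C.1.

Since $\beta$ is fixed, $\nu=\widetilde O(\rho)$. If $\nu>c_1$, every point of the unit ball meets the claimed bounds, and we take $m=0$. Otherwise, let $m\le k$ be the largest integer with
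$$\nu N^{m/2}\le c_1.$$

**Noise.** Let $\zeta_t(S)=N^{-1}\sum_{i\notin S}\xi_{t,i}(S)$. For $|T|=l\le m$,
$$\Delta_T\zeta_t=\frac1N\Big(\sum_{i\notin T}\Delta_T\xi_{t,i}-\sum_{i\in T}\Delta_{T\setminus\{i\}}\xi_{t,i}\Big).$$
By (5), the vector $\omega_l\Delta_T\zeta_t$ is a centered isotropic Gaussian with coordinate variance at most
$$\frac{\sigma^2(N^{l+1}+P^2N^{l-1})}{N^2}\le2\sigma^2N^{l-1}.$$
Its norm exceeds $\nu N^{l/2}$ with probability at most $e^{-z_0}$. There are at most $2N^m\le2Nn^2\le1/\delta$ sets $T$. With probability at least $1-\delta$, the bound therefore holds for all $t$ and $T$. We work on this event.

We have $\Pi_l\mathsf A\xi_t=\Pi_l(\pi\cdot\Pi_l\zeta_t)$. Lemma C.1 and $N\ge4$ give
$$\|\Pi_l\mathsf A\xi_t\|_\omega\le2C_1\nu\sum_{j\le l}N^{j/2}\le4C_1\nu N^{l/2}\qquad(l\le m).\tag{6}$$

**An invariant.** Extend $w_t$ to all $|S|\le k$ by setting its differences of order above $m$ to zero. Let $u_t=w_t-w_t(\emptyset)$. We prove by induction that $\|u_t\|_\omega\le r$ and that nothing is clipped. Initially $u_0=0$.

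Suppose $\|u_t\|_\omega\le r$. By Lemma C.1(c),
$$\|(\nabla\ell(w_t,x))_x\|_\omega\le1+\beta r+C_2r^2\le2.\tag{7}$$
There are at most $N^l$ sets of size $l$, so each stacked vector has squared norm at most
$$\sum_{l\le m}\Big(\omega_l\max_{|T|=l}\|\Delta_T[\nabla\ell(w_t,x)]\|\Big)^2\le4.$$
Thus nothing is clipped in round $t$, and $w_{t+1}$ is $\Pi_m$ applied to the right side of (2).

Let $H_t$ be the average of $\nabla^2\ell(w_t(\emptyset),x)$ over all records. The matrix $(1-\eta)I-\eta H_t$ has norm at most $1-\eta$. In (2), replace $\mathsf Ag$ by the mean $\bar g$ using Lemma C.1(b), and linearize $\bar g$ using Lemma C.1(c). Together with (6) and (7), this gives
$$\|u_{t+1}\|_\omega\le(1-\eta)r+\eta\Big(C_2r^2+16C_1\frac PN+4C_1\nu N^{m/2}\Big)\le r,$$
because each term in parentheses is at most $r/3$. This completes the induction.

**Excess risk.** For every $|S|\le k$,
$$w_{t+1}(S)=w_t(S)-\eta\nabla\widehat F_{-S}(w_t(S))+\eta e_t(S),$$
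where $e_t=(I-\Pi_m)\mathsf Ag(w_t)-\Pi_m\mathsf A\xi_t$. By (7) and Lemma C.1(b), $\|\mathsf Ag(w_t)\|_\omega\le3$. Hence (5) and (6) give
$$\|e_t(S)\|\le E:=3\max_{m<l\le k}\frac{\binom kl}{\omega_l}+4C_1\nu\sum_{l\le m}\frac{\binom klN^{l/2}}{\omega_l}.$$
The first term is absent if $m=k$. If $m<k$, maximality of $m$ implies
$$N^{-(m+1)/2}<\nu/c_1\qquad\text{and}\qquad\nu N^{k/2}>c_1.\tag{8}$$

In part (a), $\omega_l\asymp N^{\min\{l,s\}}$. The second term of $E$ is $O(\nu+\nu N^{m/2-s})$, and $\nu N^{m/2}\le\min\{1,\nu N^{k/2}\}$. The first term, when present, is $O(N^{-(m+1)}+N^{-s})$. By (8),
$$E\lesssim\nu+N^{-s}\min\{1,\nu N^{k/2}\}.$$

In part (b), $\binom kl/\omega_l\le(k/P)^l\le(2\sqrt N)^{-l}$. The second term is at most $8\nu$, and by (8) the first is at most $3\nu/c_1$. So $E\lesssim\nu$.

Contraction now yields $\|\bar w(S)-\hat w_S\|\le1/(Nn)+E$. Strong convexity and independence of the records give
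$$\mathbb E\|\hat w_S-w_S^*\|^2\le\mathbb E\|\nabla\widehat F_{-S}(w_S^*)\|^2\le\frac2{Nn}.$$
Since $F_{-S}$ is $(1+\beta)$-smooth, the risk is $O(E^2+1/(Nn))+3\delta$. This proves both parts. ∎

## Appendix D: Proofs of Theorems 3.1 and 3.2

### D.1 An Estimation Bound

**Lemma D.1.** *Let $\theta=(\theta_1,\dots,\theta_K)$ be uniform on $[-1,1]^{Kp}$, with blocks $\theta_j\in\mathbb R^p$. Given $\theta$, each record independently contains $z=0$ with probability $1-q$. Otherwise it contains a vector $z\in\{\pm1\}^{Kp}$ with independent coordinates and mean $\theta$. Suppose*
$$q\le\frac{\sqrt{Kp}}{16\varepsilon n\sqrt N}.$$
*Then any vectors $Y_j$ with $\|Y_j\|\le1$, and any estimates $\hat\theta_j$, computed from an $(\varepsilon,\delta)$-ISRL-DP transcript satisfy*
$$\frac1K\sum_j\mathbb E\langle Y_j,\theta_j\rangle\le\frac{\sqrt p}8,\qquad\frac1K\sum_j\mathbb E\|\hat\theta_j-\theta_j\|^2\ge\frac p{12}.$$

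*Proof.* Let $Z_i$ be the sum of $z-\theta$ over the nonzero records of silo $i$, and let $Y=(Y_j)_j$.

For $t$ uniform on $[-1,1]$ and a polynomial $\psi$, integration by parts gives $\mathbb E[t\psi(t)]=\frac12\mathbb E[(1-t^2)\psi'(t)]$. A sign $z$ with mean $t$ has score $(z-t)/(1-t^2)$. Applying these two facts to each coordinate of $\mathbb E[Y\mid\theta]$ gives
$$\mathbb E\langle Y,\theta\rangle=\tfrac12\,\mathbb E\Big\langle Y,\sum_iZ_i\Big\rangle.$$

Put $G_i=\mathbb E[Z_i\mid\theta,\mathcal T]$. Given $\theta$, the silos' data and private randomness are independent across silos. Given the earlier transcript, each message depends on only one silo's data and randomness, so conditioning on it preserves this independence. Hence $\mathbb E\langle G_i,G_{i'}\rangle=\mathbb E\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$. Writing $\gamma_i^2=\mathbb E\|G_i\|^2$, we obtain
$$\mathbb E\langle Y,\theta\rangle\le\tfrac12\Big(K\sum_i\gamma_i^2\Big)^{1/2}.\tag{9}$$

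Fix a record $z$ of silo $i$, and let
$$U=\mathbf 1\{z\ne0\}\,\langle z-\theta,G_i(\theta,\mathcal T)\rangle.$$
Define $U'$ with the same $z$, but with a transcript generated after replacing that record by an independent copy. Then $\mathbb EU'=0$ and $\mathbb E|U'|\le q\gamma_i$. Both variables are bounded in absolute value by $4nKp$.

Condition on $\theta$ and on both data sets, and apply privacy to the positive and negative parts. This gives
$$\mathbb EU\le\mathbb EU'+(e^\varepsilon-1)\mathbb E|U'|+8\delta nKp.$$
Summing over the silo's records yields $\gamma_i^2\le2\varepsilon nq\gamma_i+8\delta n^2Kp$, and so $\gamma_i\le2\varepsilon nq+n\sqrt{8\delta Kp}$. By (9),
$$\mathbb E\langle Y,\theta\rangle\le\varepsilon nq\sqrt{KN}+\tfrac12K\sqrt p\;n\sqrt{8\delta N}\le\frac{K\sqrt p}8.$$

For the second claim, we may project $\hat\theta_j$ onto $[-1,1]^p$. Take $Y_j=\hat\theta_j/\sqrt p$. Since $\mathbb E\|\theta_j\|^2=p/3$, the average squared error is at least $p/3-p/4$. ∎

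### D.2 The Hard Instances

Write $w=(w',y)$ with $y\in\mathbb R^p$ and $p=\lceil d/2\rceil$. Index the $K=\binom Nk$ blocks of Lemma D.1 by the sets $S$ of size exactly $k$. One construction serves both theorems:

- For Theorem 3.1, take $\mu=1$, $\mathcal W=\mathbb R^d$, and $s,B$ as in the statement.
- For Theorem 3.2, take $\mu=0$, $s=1$ and $B=N$, and let $\mathcal W$ be the ball of radius $1/N$ about the origin.

In both cases $f=\ell+\frac\mu2\|\cdot\|^2$. We use
$$q=\min\{1/B,\ \rho\sqrt K/32\},$$
which satisfies the hypothesis of Lemma D.1.

**Separated centers.** The assumption on $d$ lets us choose unit vectors $e_1,\dots,e_N$ in the $w'$-space with $|\langle e_i,e_j\rangle|\le1/(4k)$ for $i\ne j$. Normalized random sign vectors suffice, by Hoeffding's inequality. Put
$$v_i=e_i-\frac1N\sum_je_j,\qquad c_S=\frac{\sum_{i\in S}v_i}{16k(N-k)},\qquad h=\frac1{32kN}.$$
Then $\|c_S\|\le1/(4N)$. If $j=|S\triangle S'|\in[2,2k]$, then
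$$\Big\|\sum_{i\in S}v_i-\sum_{i\in S'}v_i\Big\|^2\ge j-\frac{j^2}{4k}\ge1.$$
So the balls of radius $h$ about the centers $c_S$ are disjoint, and they lie inside the ball of radius $1/N\le1/B$.

**The loss.** Fix a convex radial $C^\infty$ function $H$ that equals $c_H\|w\|^2/2$ on the unit ball and whose derivatives of orders $1,\dots,s+1$ are bounded by $1/4$. A small multiple of a smoothed Huber function has these properties, with $c_H\in(0,1/4]$ depending only on $s$. Fix also a radial $C^\infty$ cutoff $\varphi$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. Its derivative bounds do not depend on $d$.

Set $\Lambda=\mu+c_HqB\le2$. A record of silo $i$ is a pair $(i,z)$, with $z$ drawn as in Lemma D.1. For a small constant $a=a(s)\in(0,c_H/2)$, define
$$\ell(w,(i,z))=\frac{\Lambda}{16k}\langle v_i,w\rangle+\mathbf 1\{z\ne0\}\left[\frac{H(Bw)}B-aBh^s\sum_S\varphi\Big(\frac{w-c_S}h\Big)\frac{\langle y,z_S\rangle}{\sqrt p}\right].$$

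The summands have disjoint supports, on which $\|y\|\le h$. The $j$-th derivative of the perturbation is therefore $O(aBh^{s+1-j})$ for $1\le j\le s+1$. Choose $a$ so that its gradient is at most $1/4$ and its derivatives of orders $2,\dots,s+1$ are at most $c_HB/2$.

On the ball of radius $1/B$, the Hessian of $H(Bw)/B$ is $c_HBI$. It follows that $\ell$ is convex and 1-Lipschitz, and that $\ell\in\mathcal C_s(B)$; recall that $B=1$ when $s\ge2$. It also follows that every $F_{-S}$ is $(\Lambda/2)$-strongly convex on $\mathcal W$.

**The minimizers.** Since $\sum_iv_i=0$, within distance $h/2$ of $c_S$ we have
$$F_{-S}(w)=\frac\Lambda2\|w-c_S\|^2-aqBh^s\frac{\langle y,\theta_S\rangle}{\sqrt p}+\text{const}.$$
Let $\tau=aqBh^s/\Lambda$. Then $\tau\le ah^s/c_H<h/2$, so the point $c_S+(0,\tau\theta_S/\sqrt p)$ lies in the interior of this region. It is stationary, and hence it is the global minimizer.

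Apply Lemma D.1 with $\hat\theta_S$ equal to $\sqrt p/\tau$ times the $y$-part of $w(S)$. By strong convexity, the excess risk averaged over $S$ and $\theta$ is at least
$$\Lambda\tau^2/48.\tag{10}$$
Some fixed $\theta$ and $S$ therefore attain this bound.

### D.3 Completing the Proofs

**The single-model terms.** Give all silos the distribution of Lemma D.1 with $K=1$, $p=d$ and $q=\rho/16$, and take $\ell(w,z)=-\langle w,z\rangle/\sqrt d$. This loss belongs to all our classes.

With regularization, the minimizer is $q\theta/\sqrt d$, and the lemma gives risk at least $q^2/24$. Without regularization, on the unit ball, the excess risk is $q(\|\theta\|-\langle w,\theta\rangle)/\sqrt d$. Its mean is at least $3q/8$, because $\mathbb E\|\theta\|\ge\sqrt d/2$.

The nonprivate terms $1/(Nn)$ and $1/\sqrt{Nn}$ are the classical two-point bounds for one-dimensional linear losses, using signs with mean $\pm1/(4\sqrt{Nn})$.

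**Proof of Theorem 3.1.** Here $\Lambda\in[1,2]$, $h\asymp1/N$ and $K\asymp N^k$. Thus (10) has order
$$(qB)^2N^{-2s}\asymp N^{-2s}\min\{1,B^2\rho^2N^k\}.$$
The largest of this bound and the two single-model bounds is at least a third of their sum. ∎

**Proof of Theorem 3.2.** Here $L=1$, $D=2/N$, $\Lambda=c_HqN$ and $\tau=ah/c_H$. The loss is $(2L/D)$-smooth. Thus (10) has order
$$q/N\asymp LD\min\{1/N,\rho N^{k/2}\}.$$
Combining this with the single-model bounds and rescaling proves the lower bound.

For the upper bound, we use Theorem 3.1 of Gao et al. (2024). In the convex setting with arbitrary silo distributions, it provides an $(\varepsilon,\delta)$-ISRL-DP algorithm with excess risk
$$\widetilde O\Big(LD\Big(\frac1{\sqrt{Nn}}+\rho\sqrt{\log(1/\delta)}\Big)\Big).$$
Reusing its output for every $S$ adds at most $2kLD/N$, because $F_{-S}-F_{-\emptyset}$ is $(2kL/N)$-Lipschitz.

Alternatively, run it for each of the $J\le2N^k$ omitted sets, with privacy parameters $\varepsilon/\sqrt{8J\ln(2/\delta)}$ and $\delta/(2J)$. By advanced composition (Dwork and Roth, 2014, Theorem 3.20), the joint transcript is $(\varepsilon,\delta)$-ISRL-DP. Each model then has excess risk $\widetilde O(LD(1/\sqrt{Nn}+\rho N^{k/2}))$. The better of the two strategies attains the stated rate. ∎
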